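# Limits of Multistage D-optimal Designs for Cumulative Logit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider cumulative logit models with intercepts and smooth predictors on a box of continuous factors. Without proportional odds, the design space may end where two logits cross. We determine how much information an experiment can collect near this unknown boundary. We assume estimability and a transversality condition that holds for almost all parameter values. For every parameter value in a fixed small ball, all $n$ units must stay in the design space except with probability $e^{-L}$, where $L\to\infty$ and $L=o(n)$. We show that the best determinant of the Fisher information matrix with $K$ stages has exact order $n^p(n/L)^{s(1-2^{1-K})}$, where $p$ counts the parameters and $s$ counts the parameter directions that move the boundary. With unlimited stages the order is $n^p(n/L)^s$. In that case we also find the sharp constant, provided the odds are non-proportional only through a linear term in one factor. It is the supremum of a new design criterion involving $\pi^2/6-1$. The bounds also limit the volume of arbitrary confidence regions and are attained by maximum likelihood.

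## 1 Introduction

Ordinal outcomes are common in clinical trials and industrial experiments, and the cumulative logit model (McCullagh, 1980) is a standard tool for them. Its proportional odds assumption often has to be relaxed (Peterson and Harrell, 1990). For the trauma clinical trial of Chuang-Stein and Agresti (1997), for example, Bu, Majumdar and Yang (2020) selected a model with a separate slope for each logit. Logits with different slopes cross, and beyond a crossing one category receives a negative probability. The design space therefore depends on the unknown parameters.

Bu et al. (2020) characterized this design space and computed D-optimal allocations on finite subsets of it. They also simulated a two-stage design and left the best multistage design as an open problem. Huang et al. (2024) extended the search to compact continuous regions, and Wang, Tong and Yang (2025) dealt with crossings at the estimation step. For regular generalized linear models on compact regions, adaptive designs can match the locally D-optimal design asymptotically (Freise et al., 2021). In these design problems the determinant of the information has order $n^p$, and a good design improves only the constant.

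We ask how far the determinant can be raised when the whole design space is available. We assume smooth predictors, estimability and a generic transversality condition. The design must stay inside the design space with probability at least $1-e^{-L}$ throughout a fixed small parameter ball, where $L\to\infty$ and $L=o(n)$. Our findings are as follows.

(i) If a crossing bounds the design space, the D-criterion is unbounded and no locally D-optimal design exists.

(ii) The best order with $K$ stages is $n^p(n/L)^{s(1-2^{1-K})}$, with $s$ defined in Section 2. When $s\ge1$, two stages already beat every fixed design by an unbounded factor, and each further stage improves the order.

(iii) For unlimited stages and one linear non-proportional factor, we obtain the sharp constant and designs that approach it. These designs estimate the crossing with error $O_P(\sqrt L/n)$.

Several ingredients have precedents. Multistage sampling accelerates the estimation of a jump (Hall and Molchanov, 2003; Lan et al., 2009), and probing near a zero of a Poisson intensity is used in microscopy (Balzarotti et al., 2017). Feasibility constraints appear in dose finding (Eichhorn and Zacks, 1973) and in safe bandits (Wang, Wagenmaker and Jamieson, 2022). Exponents involving $2^{1-K}$ occur in batched bandits (Perchet et al., 2016). Our impossibility results start from a change of measure in the manner of Lai and Robbins (1985). The sharp constant requires a particular mixture of alternatives, which we construct from a subordinator.

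Section 2 describes the information near the boundary. Section 3 gives the optimal rates, Section 4 gives the sharp constant, and Section 5 discusses the scope of the results. The theorems are proved in the Supplementary Materials.

## 2 Cumulative Logit Model and the Boundary of Its Design Space

Let the response have $J\ge3$ categories, and let the setting $x$ range over a compact box $\mathcal R\subset\mathbb R^d$ with nonempty interior. With $\gamma_j=\pi_1+\cdots+\pi_j$, the partial proportional odds model is

$$\log\frac{\gamma_j}{1-\gamma_j}=a_j(x,\theta)=h_j^T(x)\beta_j+h_c^T(x)\zeta,\qquad j=1,\dots,J-1. \tag{1}$$

Here $\theta\in\mathbb R^p$ collects the $\beta_j$ and $\zeta$. We assume that the predictors are infinitely differentiable near $\mathcal R$ and that the first coordinate of each $h_j$ is $1$.

For $j=2,\dots,J-1$, we call $g_j=a_j-a_{j-1}=v_j^T(x)\theta$ a *gap*. By Theorem 5.1 of Bu et al. (2020), the design space is

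$$\mathcal X(\theta)=\{x\in\mathcal R: g_j(x,\theta)>0,\ j=2,\dots,J-1\}.$$

For these $j$, let $q_j\le1/4$ be the average of the logistic density between $a_{j-1}$ and $a_j$. For the two end categories, put $g_1=g_J=1$, $v_1=v_J=0$, $q_1=\pi_1$ and $q_J=\pi_J$. Every $q_j$ is smooth and positive. The probabilities, scores and Fisher information are

$$\pi_j=q_jg_j,\qquad \sigma_j=\frac{v_j}{g_j}+\nabla_\theta\log q_j,\qquad \mathbf F(x,\theta)=\sum_{j=1}^J\pi_j\sigma_j\sigma_j^T. \tag{2}$$

We fix an assumed value $\theta_0$, at which functions are evaluated unless stated otherwise. Let $\bar{\mathcal X}$ be the set of $x\in\mathcal R$ where all gaps are nonnegative. We call $\theta_0$ *regular* if two conditions hold.

**(R1)** Some design $\xi_0$ with finite support in $\mathcal X(\theta_0)$ has a positive definite information matrix.

**(R2)** At each $x\in\bar{\mathcal X}$, the $x$-gradients of the vanishing gaps and the normals of the facets of $\mathcal R$ containing $x$ are linearly independent.

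The intercepts shift the gaps independently. Sard's theorem, applied on each face of $\mathcal R$, therefore gives (R2) for almost every $\theta_0$. We define

$$\mathcal B_j=\{x\in\bar{\mathcal X}:g_j(x)=0\},\qquad \mathcal V=\operatorname{span}\{v_j(x):x\in\mathcal B_j,\ 2\le j\le J-1\},\qquad s=\dim\mathcal V.$$

**Theorem 2.1.** *Let $\theta_0$ be regular. Among approximate designs $\xi$ whose support points have all gaps at least $\rho$, the supremum of $|\int\mathbf F\,d\xi|$ has exact order $\rho^{-s}$ as $\rho\downarrow0$. In particular, if $s\ge1$, no locally D-optimal design on $\mathcal X(\theta_0)$ exists.*

**Example 2.1. Trauma clinical trial.** Here $J=5$, $p=8$ and $a_j=\beta_{j1}+\beta_{j2}x$. The fitted values in Example 5.2 of Bu et al. (2020) give

$$g_2=0.771-0.156x,\qquad g_3=0.800+0.087x,\qquad g_4=1.203+0.063x.$$

With $\mathcal R=[1,5]$, the design space is $[1,\tau)$, where $\tau\approx4.942$. The fitted value is regular and $s=1$. □

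**Example 2.2. Main-effects models.** Suppose that $k$ of the factors have category-specific slopes. Each nonempty $\mathcal B_j$ contains an open piece of a hyperplane and contributes $k$ to $s$. If $k=d\ge2$, all $J-2$ of these sets can be nonempty. Then $s=d(J-2)$ and $p=(d+1)(J-1)$, so $s/p$ can be arbitrarily close to one. □

## 3 Multistage Designs and Their Optimal Rates

Theorem 2.1 treats the boundary as known. An experimenter has to learn it from inside the design space.

At the start of each stage, a *multistage design* chooses a number of units and their settings. The choice may use earlier responses and independent randomization. There are $n$ units in total, with settings $x_1,\dots,x_n$ and responses $Y_1,\dots,Y_n$. A $K$-stage design has at most $K$ stages, and $K=\infty$ means no limit.

The experiment *fails*, and ends, if a stage contains a setting outside $\mathcal X(\theta)$. Thus we assume nothing about responses beyond a crossing. Let $\Theta$ be a closed ball of fixed positive radius centered at $\theta_0$. Throughout,

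$$L=L_n\to\infty,\qquad r=L/n\to0,\qquad \delta=e^{-L}.$$

A design, understood as a sequence indexed by $n$, is *feasible* if $\sup_{\theta\in\Theta}\mathbb P_\theta(\text{failure})\le\delta$ for all large $n$.

We evaluate a design by the determinant of $\mathbf F_n(\theta)=\sum_t\mathbf F(x_t,\theta)$. Since the information is singular at the boundary, we also evaluate the precision that the design actually delivers. Let $\upsilon_\alpha$ be the volume of the centered ball with $N(0,\mathbf I_p)$ probability $1-\alpha$. For measurable regions $\mathcal C_n$ computed from the data, consider the requirement

$$\liminf_n\mathbb P_{\theta_n}\big\{\theta_n\in\mathcal C_n,\ \operatorname{vol}(\mathcal C_n)\le\upsilon_\alpha D_n^{-1/2}\big\}\ge1-\alpha. \tag{3}$$

Events involving $\mathbf F_n$ or $\mathcal C_n$ are understood to include that the experiment does not fail. We use two terms.

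- A design *reaches* $D_n$ if, for each $\alpha\in(0,1)$, there are regions such that (3) holds and $\mathbb P_{\theta_n}\{|\mathbf F_n(\theta_n)|\ge D_n\}\to1$ along every sequence $\theta_n\to\theta_0$.
- A design is *limited by* $D_n$ if $\mathbb P_{\theta_0}\{|\mathbf F_n(\theta_0)|\le D_n\}\to1$, and for no $\alpha\in(0,1)$ do regions exist that satisfy (3) along all sequences $\theta_n=\theta_0+O(n^{-1/2})$.

For fixed $K\in\{1,2,\dots,\infty\}$, with $2^{-\infty}=0$, put

$$\rho_K=r^{\,1-2^{1-K}},\qquad D_{n,K}=n^p\rho_K^{-s}=n^p(n/L)^{s(1-2^{1-K})}.$$

**Theorem 3.1.** *Let $\theta_0$ be regular. For every $K$ and $\Theta$, there is a constant $C$ such that every feasible $K$-stage design is limited by $CD_{n,K}$.*

**Theorem 3.2.** *Let $\theta_0$ be regular and the radius of $\Theta$ small enough. For every $K$, there are a constant $c>0$ and a feasible $K$-stage design that reaches $cD_{n,K}$.*

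**Example 2.1** (*continued*). The best orders with one, two, three and unlimited stages are $n^8$, $n^8(n/L)^{1/2}$, $n^8(n/L)^{3/4}$ and $n^9/L$. Every design confined to the doses $1,2,3,4$, adaptive or not, has $|\mathbf F_n|=O(n^8)$. □

## 4 Asymptotically D-optimal Sequential Designs

In this section $K=\infty$, and

$$\kappa=\sum_{m\ge2}m^{-2}=\pi^2/6-1\approx0.645.$$

### 4.1 Speed of approach to the boundary

We measure the effort spent near $\mathcal B_j$ before unit $t$ by

$$T_{jt}=\sum_{t'<t}q_j(x_{t'})\,1\{g_j(x_{t'})\le\sqrt r\}.$$

**Theorem 4.1.** *For every feasible design and every $\eta>0$, with $\mathbb P_{\theta_0}$-probability tending to one,*

$$g_j(x_t)\ge\frac{L}{\kappa T_{jt}+\eta n}\qquad\text{for all }t\le n\text{ and }2\le j\le J-1.$$

**Remark 4.1.** A heuristic calculation explains $\kappa$. Suppose that the vanishing category has probability $c/m$ at the $m$th unit. Before using the $N$th setting, we must rule out that all these probabilities are smaller by $c/N$. The Kullback–Leibler information available for this test is about

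$$\sum_{m<N}\Big(\frac cm\log\frac N{N-m}-\frac cN\Big)\longrightarrow c\kappa,$$

and it should be at least $L$. Theorem 4.1 shows that no other schedule, including one with random jumps, is faster. □

### 4.2 Models with one non-proportional factor

Suppose now that

$$a_j=\beta_{j1}+\beta_{j2}x^{(1)}+h_c^T(x)\zeta, \tag{4}$$

where $x^{(1)}$ is the first factor. The number of factors and the common predictors are arbitrary.

At a regular $\theta_0$, the set $\mathcal J=\{j:\mathcal B_j\ne\emptyset\}$ has $s\le2$ elements. For $j\in\mathcal J$ we have $\mathcal B_j=\{x\in\mathcal R:x^{(1)}=\tau_j\}$, and $v_j$ takes a constant value $\bar v_j$ on this set. Let $\mathbf V$ have columns $\bar v_j$, and let the columns of $\mathbf N$ be an orthonormal basis of $\mathcal V^\perp$. The matrix $\mathbf G(x)=\mathbf N^T\mathbf F(x)\mathbf N$ extends continuously to $\bar{\mathcal X}$ (Section S.5).

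For a finitely supported probability measure $\xi$ on $\bar{\mathcal X}$, define

$$\Phi(\xi)=|\mathbf V^T\mathbf V|\ \Big|\int\mathbf G\,d\xi\Big|\ \prod_{j\in\mathcal J}\frac\kappa2\Big(\int_{\mathcal B_j}\gamma_j(1-\gamma_j)\,d\xi\Big)^2. \tag{5}$$

Its supremum $\Phi^*$ is finite. Mixing $\xi_0$ with boundary points shows that $\Phi^*>0$.

**Theorem 4.2.** *Consider model (4) at a regular $\theta_0$ with $s\ge1$, and let the radius of $\Theta$ be small enough. For every $\varepsilon\in(0,1)$:*

*(i) every feasible design is limited by $(1+\varepsilon)\Phi^*n^{p+s}/L^s$;*

*(ii) some feasible design reaches $(1-\varepsilon)\Phi^*n^{p+s}/L^s$ and estimates each $\tau_j$ with error $O_P(\sqrt L/n)$.*

Boundary weights enter the last factor of (5) quadratically. A unit placed near the boundary supplies information itself, and it also allows later units to be placed closer.

**Example 2.1** (*continued*). For this model, equal weights are D-optimal on any two doses inside the design space (Bu et al., 2020, Section 5.6). Now let $\xi$ put weight $w$ on $\tau$ and $1-w$ on a dose $x_0<\tau$.

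The $7\times7$ matrix $\mathbf G(x_0)$ has rank at most four. The matrix $\mathbf G(\tau)$ has rank at most three, because it is built from the four vectors $\mathbf N^T\nabla_\theta\pi_l$, $l\ne2$, which sum to zero. A common null vector would leave all logits unchanged at two doses, so it must be zero. Hence $\Phi(\xi)$ is a positive multiple of $w^2\cdot w^3(1-w)^4$, and the optimal weight is $w=5/9$. □

## 5 Discussion

When a crossing bounds the design space, the D-efficiency of any fixed design relative to the designs of Theorem 3.2 with $K=\infty$ is $O((L/n)^{s/p})$. Theorem 3.1 shows that no feasible design improves on this order. These conclusions do not affect optimality results on a fixed finite set of settings.

The results are asymptotic, and they require the model to hold up to the crossing. In the trauma trial this means extrapolating beyond the highest dose used, and the efficiency gain grows only like $(n/L)^{1/8}$. The exponent is much larger in models such as those of Example 2.2.

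We have not determined the sharp constant for a fixed number of stages, or for models with several non-proportional factors. In the latter case, observations at one boundary point also help to certify others, and it is not clear that a fixed allocation among them is optimal.

## Supplementary Materials

Below, $c$ and $C$ denote positive constants that do not depend on $n$. We write $\mathbf P$ for the orthogonal projection onto $\mathcal V$ and $\mathbf Q=\mathbf I-\mathbf P$. Matrix inequalities are in the Loewner order.

### S.1 Information near the boundary

**Lemma S.1.** *Under (R2), $\|\mathbf Qv_j(x)\|\le Cg_j(x)$ on $\bar{\mathcal X}$. Moreover, $\mathcal V$ has a basis $v_{j_i}(b_i)$, $i=1,\dots,s$, where $b_i\in\mathcal B_{j_i}$ is interior to $\mathcal R$ and no other gap vanishes at $b_i$.*

**Proof.** Near a point of $\mathcal B_j$, the vanishing gaps and the distances to the facets through that point form part of a smooth coordinate system. Locally, $\bar{\mathcal X}$ is the set where these coordinates are nonnegative. Setting the coordinate $g_j$ to zero moves $x$ by $O(g_j(x))$ to a point of $\mathcal B_j$, where $\mathbf Qv_j=0$. Compactness gives the inequality. Slightly increasing the other constrained coordinates shows that points of the stated kind are dense in $\mathcal B_j$, which gives the basis. □

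**Proof of Theorem 2.1.** For $0<\rho\le1$, put

$$\Gamma=n^{-1/2}(\mathbf Q+\rho^{1/2}\mathbf P),\qquad\text{so that}\quad|\Gamma|^{-2}=n^p\rho^{-s}. \tag{S.1}$$

By (2) and Lemma S.1, $\|\Gamma\sigma_j\|\le Cn^{-1/2}(1+\rho^{1/2}/g_j)$. At any $x$ whose gaps are all at least $c\rho$, it follows that

$$\|\Gamma\sigma_j(x)\|\le C(n\rho)^{-1/2},\qquad\|\Gamma\mathbf F(x)\Gamma\|\le C/n. \tag{S.2}$$

Taking $n=1$ gives the upper bound.

For the lower bound, (2) gives $\pi_j\sigma_j\sigma_j^T\ge q_jv_jv_j^T/(2g_j)-Cg_j\mathbf I$. Put fixed positive weights on the support points of $\xi_0$, and on points $b_i'$ near $b_i$ at which $g_{j_i}$ has exact order $\rho$. For small $\rho$,

$$\int\mathbf F\,d\xi\ \ge\ c\mathbf I+c\rho^{-1}\sum_{i=1}^sv_{j_i}(b_i')v_{j_i}^T(b_i'). \tag{S.3}$$

The right side has determinant at least $c\rho^{-s}$. This argument is uniform over $\theta$ near $\theta_0$. □

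### S.2 Information and confidence regions

The next three lemmas adapt standard local asymptotic normality arguments to unbounded scores.

**Lemma S.2.** *Let $\theta_n\to\theta_0$, and evaluate scores, information and probabilities at $\theta_n$. Let $\Gamma=\Gamma_n$ be nonrandom symmetric matrices of norm $O(n^{-1/2})$. Suppose that a multistage design with at most $n$ units surely satisfies*

$$x_t\in\mathcal X(\theta_n),\qquad\max_{t,j}\|\Gamma\sigma_j(x_t)\|\le\epsilon_n\to0,\qquad\|\mathbf M_n\|\le C,$$

*where $\mathbf M_n=\Gamma\mathbf F_n\Gamma$. Put $S_n=\Gamma\sum_t\sigma_{Y_t}(x_t)$. Then $E\|S_n\|^2=O(1)$. For each fixed $u$, the likelihood ratio $\Lambda_n(u)$ of $\theta_n+\Gamma u$ to $\theta_n$ satisfies*

$$\log\Lambda_n(u)=u^TS_n-\tfrac12u^T\mathbf M_nu+o_P(1),\qquad E\Lambda_n(u)^2=O(1).$$

**Proof.** By (2), $u^T\Gamma v_j/g_j=u^T\Gamma\sigma_j+O(n^{-1/2})=o(1)$. Thus the settings also lie in $\mathcal X(\theta_n+\Gamma u)$ for large $n$. Multiplying the ratios of $g_j$ and of $q_j$ shows that unit $t$ has likelihood ratio $1+W_t$, where

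$$W_t=u^T\Gamma\sigma_{Y_t}+R_t,\qquad|R_t|\le Cn^{-1/2}\big(n^{-1/2}+\|\Gamma\sigma_{Y_t}\|\big).$$

Given the past, $W_t$ and the score have mean zero, and hence so does $R_t$. The conditional covariances of the $\Gamma\sigma_{Y_t}$ sum to $\mathbf M_n$, which bounds $E\|S_n\|^2$. The conditional variances of the $R_t$ therefore sum to $O(1/n)$, and those of the $W_t$ sum to $u^T\mathbf M_nu+o(1)$.

Since $\max_t|W_t|=o(1)$, the last sum differs from $\sum_tW_t^2$ by $o_P(1)$. Expanding $\log(1+W_t)$ gives the first claim. The second follows from $E\{(1+W_t)^2\mid\text{past}\}\le\exp\{\operatorname{Var}(W_t\mid\text{past})\}$. □

**Lemma S.3.** *Let $\theta_n\to\theta_0$. Consider nonrandom designs in $\mathcal X(\theta_n)$ with at most $n$ units and $n_x$ replicates at each support point $x$. Suppose that $\min_{x,j}n_x\pi_j(x,\theta_n)\to\infty$ and $\mathbf F_n(\theta_n)\ge cn\mathbf I$. Then the maximum likelihood estimator satisfies*

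$$\mathbf F_n(\theta_n)^{1/2}(\hat\theta-\theta_n)\Rightarrow N(0,\mathbf I).$$

*Its Wald ellipsoid has coverage tending to $1-\alpha$ and volume $(1+o_P(1))\upsilon_\alpha|\mathbf F_n(\theta_n)|^{-1/2}$.*

**Proof.** Take $\Gamma=\mathbf F_n(\theta_n)^{-1/2}$. From $\mathbf F_n\ge n_x\pi_j\sigma_j\sigma_j^T$ we get $\|\Gamma\sigma_j\|^2\le1/(n_x\pi_j)\to0$. So Lemma S.2 applies with $\mathbf M_n=\mathbf I$, and $S_n\Rightarrow N(0,\mathbf I)$ by Lindeberg's theorem.

The log-likelihood is concave, because $\pi_j=\gamma_j(1-\gamma_{j-1})(1-e^{-g_j})$ for $1<j<J$. Pointwise convergence in probability of concave functions is uniform on compact sets (the convexity lemma of Pollard, 1991). Applied to $\log\Lambda_n(u)-u^TS_n$, this shows that a maximizer exists with probability tending to one and that $\Gamma^{-1}(\hat\theta-\theta_n)=S_n+o_P(1)$.

Uniformly over the settings, replacing $\theta_n$ by $\hat\theta$ multiplies $g_j$ and $\pi_j$ by $1+o_P(1)$. By (2), it turns $\sigma_j$ into $(1+o_P(1))\sigma_j+o_P(1)$. As $n\|\Gamma\|^2=O(1)$, we obtain $\Gamma\mathbf F_n(\hat\theta)\Gamma\to\mathbf I$ in probability, which gives the claims about the ellipsoid. □

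**Lemma S.4.** *Let $\theta_0$ be regular, $\rho\le1$ and $n\rho\to\infty$. Suppose that, with $\mathbb P_{\theta_0}$-probability tending to one, all gaps at all settings are at least $c\rho$ and $|\mathbf F_n|\le Dn^p\rho^{-s}$. Then the design is limited by $D'n^p\rho^{-s}$ for every constant $D'>D$.*

**Proof.** Stop the design before any stage that contains a gap below $c\rho$. By (S.2), Lemma S.2 applies to the stopped design with $\Gamma$ from (S.1). The event that it stops early or has $|\mathbf M_n|>D$ has probability tending to zero under $\theta_0$. By the bound on $E\Lambda_n(u)^2$, the same holds under each $\theta_0+\Gamma u$.

Suppose that regions satisfy (3) with $D_n=D'n^p\rho^{-s}$. Replace $\mathcal C_n$ by the empty set on the above event, and whenever its volume is too large. Then $\mathcal C_n'=\Gamma^{-1}(\mathcal C_n-\theta_0)$ has volume at most $\upsilon_\alpha/\sqrt{D'}$, and for each $u$,

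$$\liminf_nE\big[\Lambda_n(u)1\{u\in\mathcal C_n'\}\big]\ge1-\alpha. \tag{S.4}$$

Let $\phi$ be the $N(0,b\mathbf I)$ density, with $b\ge1$. For $A>0$ put

$$\tilde\Lambda_n(u)=1\{\|S_n\|\le A\}\exp\big(u^TS_n-\tfrac12u^T\mathbf M_nu\big)\le e^{A\|u\|}.$$

The function $\tilde\Lambda_n\phi$ is proportional to a normal density with precision matrix $\mathbf M_n+b^{-1}\mathbf I$. When $\mathcal C_n'$ is nonempty, this matrix has determinant at most $D+C/b$. Fix $b$ so that $D+C/b<D'$. Among sets of a given volume, a centered ball has the largest standard normal probability. Hence there is a constant $\alpha'>\alpha$, independent of $A$ and $n$, such that

$$\int_{\mathcal C_n'}\tilde\Lambda_n\phi\ \le\ (1-\alpha')\int\tilde\Lambda_n\phi. \tag{S.5}$$

By Lemma S.2 and uniform integrability, $\tilde\Lambda_n(u)-1\{\|S_n\|\le A\}\Lambda_n(u)\to0$ in mean. Domination by $e^{A\|u\|}\phi(u)$ then gives $\limsup_nE\int\tilde\Lambda_n\phi\le1$. Also, $E[\Lambda_n(u)1\{\|S_n\|>A\}]\le\min(1,C_u/A)$ by the Cauchy–Schwarz inequality. Taking expectations in (S.5), and using (S.4) and Fatou's lemma, we get

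$$1-\alpha-\int\min(1,C_u/A)\phi(u)\,du\le1-\alpha'.$$

Letting $A\to\infty$ gives a contradiction. □

### S.3 Limits on feasible designs

Fix $2\le j\le J-1$ and $0<\lambda<1$, and put

$$\psi(u)=\frac{(1-u)^{-\lambda}-1}{\lambda}-u,\qquad u<1.$$

Let $\theta^\epsilon$ be obtained from $\theta_0$ by subtracting $\epsilon$ from the intercepts of $a_j,\dots,a_{J-1}$. This lowers $g_j$ by $\epsilon$ and leaves the other gaps unchanged. Let $\mathcal E_\epsilon$ be the event that some stage contains a setting outside $\mathcal X(\theta^\epsilon)$. Let $\mathcal T_\epsilon$ be the set of units in the stages before the first such stage, or all units if there is none.

**Lemma S.5.** *There are constants $C$ and $\epsilon_1>0$ with the following property. For $0<\epsilon\le\epsilon_1$, put*

$$A(\epsilon)=Cn\epsilon^2\,1\{\mathcal T_\epsilon\ne\emptyset\}+(1+C\epsilon)\sum_{t\in\mathcal T_\epsilon}q_j(x_t)g_j(x_t)\,\psi\big(\epsilon/g_j(x_t)\big).$$

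*Every feasible design satisfies, for large $n$ and all $a\in(0,1)$,*

$$\mathbb P_{\theta_0}\{\mathcal E_\epsilon,\ A(\epsilon)\le aL\}\le\delta^{(1-a)\lambda/(1+\lambda)}.$$

**Proof.** Choose $\epsilon_1$ small enough that $\theta^\epsilon\in\Theta$. For $x\in\mathcal X(\theta^\epsilon)$, write $\pi_l^\epsilon=\pi_l(x,\theta^\epsilon)$ and $u_l=1-\pi_l^\epsilon/\pi_l$. Since $\sum_l\pi_lu_l=0$,

$$\sum_l\pi_l(\pi_l/\pi_l^\epsilon)^\lambda=1+\lambda\sum_l\pi_l\psi(u_l).$$

For $l\ne j$ we have $u_l=O(\epsilon)$, so $\psi(u_l)=O(\epsilon^2)$. For $l=j$ we have $1-u_j=(1-u)(1+\epsilon')$, where $u=\epsilon/g_j$ and $\epsilon'=O(\epsilon)$. Direct expansion gives

$$\psi(u_j)=(1+\epsilon')^{-\lambda}\psi(u)+\psi(-\epsilon')+u\{(1+\epsilon')^{-\lambda}-1-\epsilon'\}.$$

Therefore $\sum_l\pi_l\psi(u_l)\le(1+C\epsilon)q_jg_j\psi(\epsilon/g_j)+C\epsilon^2$.

Put $\Lambda=\prod_{t\in\mathcal T_\epsilon}\pi_{Y_t}(x_t)/\pi^\epsilon_{Y_t}(x_t)$. Membership of $t$ in $\mathcal T_\epsilon$ is decided before $Y_t$ is observed, so successive conditioning gives $E_{\theta_0}[\Lambda^\lambda e^{-\lambda A(\epsilon)}]\le1$. For the event $\mathcal E$ in the statement,

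$$E_{\theta_0}[\Lambda^\lambda1_{\mathcal E}]\le e^{\lambda aL},\qquad E_{\theta_0}[\Lambda^{-1}1_{\mathcal E}]=\mathbb P_{\theta^\epsilon}(\mathcal E)\le\delta.$$

Hölder's inequality yields $\mathbb P_{\theta_0}(\mathcal E)\le(e^{aL}\delta)^{\lambda/(1+\lambda)}$. □

One value of $\epsilon$ is not enough for sequential designs, because settings with $g_j$ just above $\epsilon$ make $A(\epsilon)$ arbitrarily large. The next lemma mixes the alternatives so that every setting has a bounded average contribution. Put $\kappa_\lambda=\int_0^1\psi(u)\,du/u$. By dominated convergence,

$$\kappa_\lambda\to\int_0^1\frac{-\log(1-u)-u}{u}\,du=\kappa\qquad\text{as }\lambda\downarrow0.$$

**Lemma S.6.** *There is a probability measure $\omega$ on $[1,\infty)$ such that $\int_{[1,g)}g\,\psi(z/g)\,\omega(dz)\le\kappa_\lambda$ for every $g>1$.*

**Proof.** The power series of $\psi$ starts at $u^2$ and has positive coefficients. Hence $k(y)=e^y\psi(e^{-y})$ decreases to zero on $(0,\infty)$. It is integrable at zero because $\lambda<1$. So there is a driftless subordinator $(X_t)$, that is, an increasing pure-jump Lévy process, whose jumps larger than $y$ occur at rate $k(y)$.

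Let $U(dz)=\int_0^\infty\mathbb P(X_t\in dz)\,dt$. We use two standard facts (Bertoin, 1996, Chapter III). First, $Ee^{-X_t}=\exp\{-t\int_0^\infty e^{-y}k(y)\,dy\}$. This equals $e^{-t\kappa_\lambda}$, so $\kappa_\lambda e^{-z}U(dz)$ is a probability measure. Second, by the compensation formula, $\int_{[0,y)}k(y-z)U(dz)$ is the expected number of jumps from $[0,y)$ into $(y,\infty)$. This number is at most one.

Let $\omega$ be the image of $\kappa_\lambda e^{-z}U(dz)$ under $z\mapsto e^z$. For $g=e^y$, the integral in the statement equals $\kappa_\lambda\int_{[0,y)}k(y-z)U(dz)\le\kappa_\lambda$. □

**Proof of Theorem 4.1.** Fix $j$, $w>0$ and $a\in(0,1)$, and put $\epsilon_0=ar/(\kappa w)$. Let $\mathcal E$ be the event that there is no failure and some unit $t$ has $T_{jt}\le wn$ and $g_j(x_t)\le\epsilon_0$. We show that $\mathbb P_{\theta_0}(\mathcal E)\to0$.

Choose $\lambda$ with $a_1=a\kappa_\lambda/\kappa<1$, and choose $a_1<a_2<a_3<1$. On $\mathcal E$, take the first such $t$. For $z\ge1$ define

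$$A^*(z)=\sum_{t'<t}q_jg_j\,\psi(z\epsilon_0/g_j)\,1\{z\epsilon_0<g_j\le\sqrt r\},$$

with the summands evaluated at $x_{t'}$. Lemma S.6 gives

$$\int A^*d\omega\le\kappa_\lambda\epsilon_0T_{jt}\le a_1L.$$

By Markov's inequality, $\omega\{A^*\le a_2L\}\ge2c_0$, where $2c_0=1-a_1/a_2$. Choose a constant $M$ with $\omega(M,\infty)\le c_0$.

For $1\le z\le M$, the setting $x_t$ lies outside $\mathcal X(\theta^{z\epsilon_0})$. Thus $\mathcal E_{z\epsilon_0}$ occurs, and $\mathcal T_{z\epsilon_0}$ contains only units $t'<t$ with $g_j>z\epsilon_0$. Those with $g_j>\sqrt r$ contribute $O(nr^{3/2})=o(L)$ to $A(z\epsilon_0)$. Hence, uniformly in $z\le M$,

$$A(z\epsilon_0)\le(1+o(1))A^*(z)+o(L).$$

On $\mathcal E$, for large $n$, the set of $z\le M$ for which $\mathcal E_{z\epsilon_0}$ occurs and $A(z\epsilon_0)\le a_3L$ therefore has $\omega$-measure at least $c_0$. Fubini's theorem and Lemma S.5 give

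$$c_0\,\mathbb P_{\theta_0}(\mathcal E)\le\delta^{(1-a_3)\lambda/(1+\lambda)}\to0.$$

Apply this to every $j$ and to the finitely many multiples $w\le1$ of a small $w_0>0$. Since $T_{jt}\le n/4$, with probability tending to one we have $L/g_j(x_t)\le\kappa(T_{jt}+w_0n)/a$ for all $j$ and $t$. Taking $w_0$ small and $a$ close to one completes the proof. □

**Proof of Theorem 3.1.** We have $n\rho_K\ge L\to\infty$. By (S.2) and Lemma S.4, it suffices to show that, with probability tending to one, all gaps are at least $c\rho_K$, with $c$ independent of the design. For $K=\infty$ this follows from Theorem 4.1.

For finite $K$, take $\lambda=1/2$. Let $\mathcal G_k$ be the event that all gaps in the first $k$ stages exceed $c_k\rho_k$, where the constants $c_k\le1$ are chosen inductively. Take $c_1=\min(\epsilon_1,1)$. If $\mathcal G_1$ does not hold, then $\mathcal E_{c_1}$ occurs with $A(c_1)=0$ for some $j$. Lemma S.5 gives $\mathbb P_{\theta_0}(\mathcal G_1)\to1$.

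Next put $\epsilon=c_{k+1}\rho_{k+1}$, and note that $\rho_{k+1}^2=r\rho_k$ and $\rho_{k+1}/\rho_k\to0$. On $\mathcal G_k\setminus\mathcal G_{k+1}$, for large $n$ and some $j$, the event $\mathcal E_\epsilon$ occurs and $\mathcal T_\epsilon$ consists of the first $k$ stages. Since $\psi(u)=O(u^2)$ near zero,

$$A(\epsilon)\le\frac{Cn\epsilon^2}{c_k\rho_k}=\frac{Cc_{k+1}^2}{c_k}L\le\frac L2$$

if $c_{k+1}$ is small enough. Lemma S.5 gives $\mathbb P_{\theta_0}(\mathcal G_k\setminus\mathcal G_{k+1})\to0$. □

### S.4 Designs with the optimal rates

**Proof of Theorem 3.2.** Take $\Theta$ small enough that $\xi_0$ is supported in $\mathcal X(\theta)$ and has information at least $c\mathbf I$ for all $\theta\in\Theta$. If $K=1$ or $s=0$, use $\xi_0$ and Lemma S.3.

Otherwise, through each point $b_i$ of Lemma S.1 take a line $y\mapsto x(y)$ along which $g_{j_i}$ has a negative derivative at $b_i$. We treat the lines separately and omit the index $i$. If $\Theta$ is small, the implicit function theorem gives smooth functions $\tau(\theta)$ and $\nu(\theta)>0$ with two properties. In a fixed neighborhood of $\tau(\Theta)$, we have $x(y)\in\mathcal X(\theta)$ exactly when $y<\tau(\theta)$. For such $y$, the vanishing category has probability

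$$\nu(\theta)\{\tau(\theta)-y\}\{1+O(\tau(\theta)-y)\}.$$

The error bounds below are uniform on $\Theta$. If a prescribed setting falls outside $\mathcal R$, which requires one of these bounds to fail, we replace it by a support point of $\xi_0$.

*Pilot stage.* Spread a fixed positive fraction of the units evenly over the support of $\xi_0$. By (R1), the logits at these points are an injective linear function of $\theta$. By Hoeffding's inequality, least squares on the empirical logits, projected onto $\Theta$, gives $\|\tilde\theta-\theta\|=O(\sqrt r)$ except with probability $O(\delta^2)$. Put $\hat\tau=\tau(\tilde\theta)$ and $\tilde\nu=\nu(\tilde\theta)$.

*Refinement step.* Suppose that $|\hat\tau-\tau|\le\Delta$, where $\Delta=O(\sqrt r)$ is known. Place $m$ units at $y=\hat\tau-2\Delta$, so that $\Delta\le\tau-y\le3\Delta$. If $Z$ of them fall in the vanishing category, put $\hat\tau'=y+Z/(m\tilde\nu)$. By Bernstein's inequality, except with probability $2e^{-\ell}$,

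$$|\hat\tau'-\tau|\le C_0\big(\sqrt{\Delta\ell/m}+\ell/m\big)+O(\Delta\sqrt r). \tag{S.6}$$

*Finite $K$.* Give each stage about $n/K$ units, and use the first as the pilot. In stages $2,\dots,K-1$, perform one refinement step on each line, with $\ell=2L$ and $m$ of order $n$. The pilot error is $O(\rho_2)$, and (S.6) turns an error $O(\rho_k)$ into $O(\sqrt{r\rho_k})=O(\rho_{k+1})$. The last stage thus starts with an error bound $\Delta=C\rho_K$.

*Unlimited stages.* Fix $\eta\in(0,1/4]$ and give the pilot $\lfloor\eta n\rfloor$ units. For a constant $B$, let $I=O(\log n)$ be the least integer for which $2^IBr$ exceeds the pilot error bound. For $k=I,I-1,\dots,1$, perform a refinement step with

$$\Delta=2^kBr,\qquad\ell=2L+k,\qquad m=\lceil C_1\ell/\Delta\rceil.$$

If $C_1$ is large in terms of $C_0$, each step halves the error bound for large $n$. The error probabilities sum to $O(\delta^2)$. The steps use at most $4sC_1n/B+sI$ units, which is below $\eta n$ if $B$ is large. We end with the error bound $\Delta=Br$.

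The last of these steps has $m$ of order $n$. Chebyshev's inequality therefore also gives

$$\hat\tau-\tau=O_P(r/\sqrt L)+O(r^{3/2})=o_P(r). \tag{S.7}$$

*Final stage.* In both cases, divide the remaining units evenly among the support points of $\xi_0$ and the $s$ points $x(\hat\tau-2\Delta)$. The total failure probability is $O(\delta^2)$, so the design is feasible.

Condition on any history for which the error bounds hold. The final stage is then nonrandom, and its $s$ small gaps have exact order $\rho_K$. By (S.3), its information is at least $cn\mathbf I$ and has determinant at least $cD_{n,K}$. Lemma S.3 applies because $n\rho_K\to\infty$. The Wald ellipsoid from this stage satisfies (3) after a reduction of $c$, and the earlier stages can only increase $\mathbf F_n$. □

### S.5 The sharp constant

**Proof of Theorem 4.2.** For $\theta$ near $\theta_0$ and $j\in\mathcal J$, let $\tau_j(\theta)$ be the root of $g_j$, and let $\bar v_j(\theta)$ be the value of $v_j$ there. Both $v_j$ and $g_j$ are affine in $x^{(1)}$. Hence $v_j(x)-\bar v_j(\theta)$ equals $g_j(x,\theta)$ times a continuous function of $\theta$. By (2),

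$$\mathbf F(x,\theta)=\sum_{j\in\mathcal J}\frac{q_j}{g_j}\bar v_j(\theta)\bar v_j^T(\theta)+\mathbf R(x,\theta),$$

where $\mathbf R$ is jointly continuous up to the boundary. In particular, $\mathbf G=\mathbf N^T\mathbf R(\cdot,\theta_0)\mathbf N$ is continuous on $\bar{\mathcal X}$.

Let $\theta_n\to\theta_0$. For at most $n$ settings in $\mathcal X(\theta_n)$, put

$$H_j=\frac rn\sum_t\frac{q_j(x_t,\theta_n)}{g_j(x_t,\theta_n)},\qquad\bar{\mathbf R}=\frac1n\sum_t\mathbf R(x_t,\theta_n).$$

Use (S.1) with $\rho=r$ and with the projections $\mathbf P_n,\mathbf Q_n$ defined by the $\bar v_j(\theta_n)$. Then

$$\Gamma\mathbf F_n\Gamma=\sum_{j\in\mathcal J}H_j\bar v_j(\theta_n)\bar v_j^T(\theta_n)+\mathbf Q_n\bar{\mathbf R}\mathbf Q_n+O(\sqrt r). \tag{S.8}$$

When the $H_j$ are bounded, it follows that

$$\frac{L^s|\mathbf F_n|}{n^{p+s}}=|\mathbf V^T\mathbf V|\,|\mathbf N^T\bar{\mathbf R}\mathbf N|\prod_{j\in\mathcal J}H_j+o(1). \tag{S.9}$$

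We write $\bar q_j(\xi)=\int_{\mathcal B_j}q_j\,d\xi$, and note that $q_j=\gamma_j(1-\gamma_j)$ on $\mathcal B_j$.

*Part (i).* Take $\theta_n=\theta_0$ and work on the event of Theorem 4.1. Units with $g_j>\sqrt r$ contribute $O(\sqrt r)$ to $H_j$. The remaining units contribute at most

$$n^{-2}\sum_t(T_{j,t+1}-T_{jt})(\kappa T_{jt}+\eta n)\le\frac\kappa2\Big(\frac{T_{j,n+1}}n\Big)^2+\eta.$$

For $j\in\mathcal J$, move each setting with $g_j\le\sqrt r$ onto $\mathcal B_j$ by changing its first coordinate. Let $\xi_n$ be the resulting empirical design. The moves have length $O(\sqrt r)$, so

$$T_{j,n+1}/n=\bar q_j(\xi_n)+o(1),\qquad\mathbf N^T\bar{\mathbf R}\mathbf N=\int\mathbf G\,d\xi_n+o(1).$$

Thus (S.9) is at most $\Phi(\xi_n)+C\eta+o(1)\le\Phi^*+C\eta+o(1)$. Since $\eta$ is arbitrary, Lemma S.4 with $\rho=r$ proves (i).

*Part (ii): the design.* Fix a small $\eta>0$ and a design $\xi$ with $\Phi(\xi)\ge(1-\eta)\Phi^*$. Run the pilot and the unlimited-stage refinement of Section S.4, on lines parallel to the first axis. This uses at most $2\eta n$ units. We plan $n'=\lfloor(1-2\eta)n\rfloor$ further units as follows, and assign any unused units to $\xi_0$.

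A support point of $\xi$ in $\mathcal X(\theta_0)$ with weight $w$ receives $\lfloor wn'\rfloor$ units, provided its gaps at $\tilde\theta$ exceed $r^{1/4}$. When the pilot bound holds, such a point lies in $\mathcal X(\theta)$.

For each $j\in\mathcal J$, orient the first axis so that $g_j>0$ for $x^{(1)}<\tau=\tau_j(\theta)$. We use $M$ batches, with $M$ fixed below. For each support point of $\xi$ in $\mathcal B_j$ with weight $w$, a *batch at $y$* puts $\lfloor wn'/M\rfloor$ units at that point, with its first coordinate replaced by $y$. For $y<\tau$, the expected count of category $j$ in the batch is

$$\mu(\theta)(\tau-y)\{1+O(\tau-y)\},$$

where $\mu(\theta)$ has order $n/M$. The pilot bound gives $\tilde\mu=\mu(\tilde\theta)=(1+O(\sqrt r))\mu(\theta)$. Put

$$c_*=\frac{1+\eta}{\kappa},\qquad y_l=\hat\tau-\frac{c_*L}{\tilde\mu\,l}\quad(l=1,\dots,M),\qquad\Sigma_i=\sum_{l<i}\frac1l\log\frac i{i-l}.$$

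The $\Sigma_i$ are Riemann sums of the increasing function $-\log(1-u)/u$ on $(0,1)$, so $\Sigma_i\to1+\kappa$. Choose $i_0$ such that

$$c_*\Sigma_i>c_*+1+\eta/2\qquad\text{for all }i>i_0. \tag{S.10}$$

Then choose $M>i_0$ so large that $c_*L/(\tilde\mu i_0)>Br$.

Run the batches at $y_1,\dots,y_{i_0}$, and let $Z_l$ denote the count of category $j$ in batch $l$. For $i=i_0+1,\dots,M$, run the batch at $y_i$ if

$$\sum_{l<i}Z_l\log\frac i{i-l}\ \ge\ (c_*+1+\eta/2)L. \tag{S.11}$$

Otherwise abandon the remaining batches.

*Feasibility.* Fix $\theta\in\Theta$, and condition on a preliminary history for which the error bounds hold. Suppose that some $y_i\ge\tau$, and take the least such $i$. Since $|\hat\tau-\tau|\le Br$, we have $i>i_0$. For $l<i$ we have $0<\tau-y_l\le y_i-y_l$, and therefore

$$EZ_l\le(1+o(1))\,c_*L\,\frac{i-l}{il}.$$

To bound the probability of running batch $i$, we may suppose that all earlier batches are run. Their counts are independent sums of independent Bernoulli variables, so

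$$E\prod_{l<i}\Big(\frac i{i-l}\Big)^{Z_l}\le\exp\Big(\sum_{l<i}\frac l{i-l}EZ_l\Big)\le e^{(1+o(1))c_*L}.$$

By Markov's inequality, (S.11) holds with probability at most $\delta^{1+\eta/2-o(1)}$. The preliminary bounds fail with probability $O(\delta^2)$. The total failure probability is thus $o(\delta)$, uniformly on $\Theta$.

*Precision.* Let $\theta_n\to\theta_0$. By (S.7), we may condition on preliminary histories for which the pilot bound holds and $\hat\tau-\tau=o(r)$. The planned units then form a nonrandom design. If all of them are run, $EZ_l\sim c_*L/l$, so $Z_l/L\to c_*/l$ in probability. By (S.10), all the tests (S.11) pass with probability tending to one. The interior points also pass their checks. Hence the planned design is carried out with probability tending to one.

In batch $l$, the $q_j$ sum to $(1+o(1))n'\bar q_j(\xi)/M$. The common gap in this batch is therefore $(1+o(1))c_*LM/(l\,n'\bar q_j(\xi))$. For the planned design we obtain

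$$H_j\to\frac{(1-2\eta)^2(1+1/M)}{1+\eta}\cdot\frac\kappa2\,\bar q_j(\xi)^2,\qquad\mathbf N^T\bar{\mathbf R}\mathbf N\to(1-2\eta)\int\mathbf G\,d\xi.$$

If $\eta$ is small, the limit of (S.9) exceeds $(1-\varepsilon)\Phi^*$. Also, (S.8) has a positive definite limit, so the information of the planned design is at least $c\Gamma^{-2}\ge cn\mathbf I$. Every expected category count at every planned setting tends to infinity. Lemma S.3, applied to the planned units, shows that the design reaches $(1-\varepsilon)\Phi^*n^{p+s}/L^s$.

Finally, the same lemma gives

$$g_j(\tau_j(\theta_n),\hat\theta)=\bar v_j^T(\theta_n)(\hat\theta-\theta_n)=O_P\big(\|\Gamma\bar v_j(\theta_n)\|\big)=O_P(\sqrt L/n).$$

Dividing by the estimated slope of $g_j$, which has a nonzero limit, gives $\tau_j(\hat\theta)-\tau_j(\theta_n)=O_P(\sqrt L/n)$. □
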